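\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\hY}{\widehat Y}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Online Permutation-Invariant Training with Almost Any Initialization Solves Regression from Unaligned Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are defined only up to a permutation or a rotation, the standard way to train a model is to align each label with the current prediction and then take a gradient step. The resulting loss is non-convex, and the alignments are known to fluctuate early in training. We prove that for linear models with Gaussian inputs, the normalized form of this method converges from almost every initialization. If there are $k$ outputs and an example consists of $m$ input vectors sharing one alignment, it suffices that $m\ge Ck^4$ and that the input dimension $d$ is large. From a random start the method uses $O(d\log(d/\eta))$ input vectors to reach relative error $\eta$, and its exponential rate is within a factor $1-O(k^2/\sqrt m)$ of the rate with known alignments. The result holds for every compact group, and more generally for every compact set of admissible predictors of bounded rank, with no separation or conditioning assumption. We also show that the population loss has no spurious local minima, and that shorter examples can make the running time exponential in $d$. The proof shows that an uncertain alignment expands volume in a low-dimensional state space, and that only a limited amount of expansion can occur.
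\end{abstract}

\section{Introduction}

Regression from unaligned labels is the problem of learning a matrix $W^*\in\R^{k\times d}$ from examples
\[
(A_t,\ g_tW^*A_t),\qquad t=0,1,2,\ldots
\]
The $m$ columns of $A_t\in\R^{d\times m}$ are input vectors, which we call frames. The matrix $g_t$ is an unknown element of a known compact group $\mathcal G\subset O(k)$, and it may change arbitrarily between examples. The goal is to find a point of the orbit $\mathcal GW^*$.

When $\mathcal G$ is the permutation group, a label is an unordered set of $k$ sequences. This is the situation in speech separation, where the speakers in a recording have no natural order, and a similar ambiguity arises in object detection. When $\mathcal G=SO(3)$, a label is a configuration of $m$ points in an unknown orientation. The usual remedy is to compare the prediction with the best alignment of the label, that is, to minimize
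\begin{equation}\label{eq:pit}
\min_{g\in\mathcal G}\,|WA-gW^*A|^2,
\end{equation}
where $|\cdot|$ is the Frobenius norm. For permutations this is called permutation-invariant training \cite{Yu,Kolbaek} or the Hungarian loss \cite{DETR}.

The difficulty is that the method chooses its own labels. An untrained model aligns different examples inconsistently, so its updates pull toward different points of the orbit. Such switching has been observed in practice and has been blamed for slow training \cite{Yang,DN}. A local analysis cannot explain why it ever stops, since it assumes that the alignments are already mostly consistent. To our knowledge, no polynomial-time global convergence guarantee for permutation-invariant training with three or more outputs has been available, even for linear models.

\subsection{Main Results}

We prove such a guarantee once $m$ exceeds a threshold that depends only on $k$. The group structure plays no role in the proof, so we replace the orbit by an arbitrary compact set $\cY\subset\R^{k\times d}$ of admissible predictors. An example then consists of $A_t$ and the set $\cY A_t=\{YA_t:Y\in\cY\}$. For an orbit, any one element of this set determines the others.

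We study the update that moves to the nearest matrix fitting the current example exactly. If $P_t$ is the orthogonal projection onto the column space of $A_t$, this update is
\begin{equation}\label{eq:update}
\hY_t\in\arg\min_{Y\in\cY}|(W_t-Y)P_t|,\qquad W_{t+1}=W_t+(\hY_t-W_t)P_t .
\end{equation}
For an orbit, this is a gradient step of size $1/2$ on \eqref{eq:pit}, taken after multiplying the input and the label on the right by $(A_t^\top A_t)^{-1/2}$. When $m\ll d$, this factor is close to $d^{-1/2}I$. Computing the alignment takes one assignment problem for permutations, and one singular value decomposition for rotations.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(A)] (Gaussian inputs) The matrices $A_t$ are independent and have independent $N(0,1)$ entries.
\item[(B)] (Bounded rank) The set $\cY$ is nonempty and compact, and the rows of all its elements lie in one unknown subspace of dimension $r\ge1$. For an orbit we may take $r=k$.
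\item[(C)] (Initialization) We have $W_0=\overline W+\sigma G$, where $\overline W$ and $\sigma>0$ are arbitrary, and $G$ is a standard Gaussian matrix independent of the data.
\end{enumerate}
\end{assumption}

Put $K=1+(|\overline W|+\max_{Y\in\cY}|Y|)/\sigma$.

\begin{theorem}[Global convergence]\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that Assumption \ref{ass} holds, that $d\ge m^3$, and that
\[
\varepsilon:=\frac{Ck(k+r)}{\sqrt m}\le\frac12 .
\]
Then for every $\delta\in(0,1)$, with probability at least $1-\delta-1/d$, we have for all $t\ge0$
\begin{equation}\label{eq:main}
\dist^2(W_t,\cY)\le\frac C\delta\Big(\frac{Kd}\delta\Big)^{\varepsilon}\exp\Big(-(1-\varepsilon)\frac{mt}d\Big)\dist^2(W_0,\cY).
\end{equation}
Moreover, from Lebesgue-almost every initial point, $W_t$ converges almost surely to an element of $\cY$, and $\limsup_t t^{-1}\log\dist^2(W_t,\cY)\le-(1-\varepsilon)m/d$.
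\end{theorem}

If the alignments are known, then $\cY$ is a single point and the expected squared error contracts by exactly $1-m/d$ per step. Unknown alignments therefore cost at most a factor $1-\varepsilon$ in the rate and, for fixed $\delta$, a delay of $O(d+\varepsilon d\log(Kd))$ frames. The bound does not involve the distances between outputs, the singular values of $W^*$, or the size of the group. No noise is added during training, and the initial perturbation enters the running time only through $\log(1/\sigma)$.

The condition $d\ge m^3$ can always be arranged. Long examples can be cut into blocks of the required length, and inputs can be padded with independent Gaussian coordinates.

Our second result concerns the population loss
\[
F(W)=\frac dm\,\E\min_{Y\in\cY}|(W-Y)P|^2,
\]
where $P$ is a uniformly random projection of rank $m$.

\begin{theorem}[Landscape]\label{thm:landscape}
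Suppose that Assumption \ref{ass}(B) holds and that $Ck^2(k+r)^2\le m\le d/2$. Then every local minimizer of $F$ belongs to $\cY$.
\end{theorem}

The third result shows that Theorem \ref{thm:main} needs a polynomial lower bound on $m$.

\begin{theorem}[Exponential slowdown]\label{thm:lower}
Let $n\ge2$ and $Cn\log n\le m\le cn^2/\log n$. Consider either of the following sets.
\begin{enumerate}
\item[(a)] $k=1$, and $\cY$ consists of $n$ unit vectors forming a regular simplex centered at the origin.
\item[(b)] $k=n$, and $\cY$ consists of all row permutations of a matrix with orthonormal rows.
\end{enumerate}
There are $c'>0$ and $q\in[1/2,3/2]$, depending only on $m$ and $n$, with $q=1$ in case (b), such that the following holds for all large $d$. If the inputs satisfy Assumption \ref{ass}(A) and $W_0$ has independent $N(0,q/d)$ entries, then with probability at least $1-e^{-c'd}$ we have $\dist(W_t,\cY)\ge1/2$ for all $t\le e^{c'd}$.
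\end{theorem}

For $k=1$, case (a) shows that the condition $m\gtrsim r^2$ in Theorem \ref{thm:main} is optimal up to a logarithm. For permutations, a gap remains between $k^2/\log k$ and $k^4$.

The usual way to prove that a method escapes saddle points is to linearize around each of them. This is not available here, because for a general $\cY$ we know neither where the saddles are nor how smooth $F$ is near them. We instead bound the total time during which the alignment is uncertain. A Poincar\'e inequality shows that at such times the mean update has large divergence. An exact change of variables shows that the accumulated divergence is small.

\subsection{Related Work}

\subsubsection{Learning from unordered labels}

For permutations and $m=1$, the problem is the correspondence retrieval problem of Andoni, Hsu, Shi and Sun \cite{AHSS}. They give algorithms based on lattice reduction and on tensor decomposition. Our question is whether the align-and-update method succeeds without a separate procedure of this kind. The case $m>1$ models the utterance-level training of \cite{Kolbaek}.

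The closest global guarantee is due to Tan and Vershynin \cite{TV}. They treat $k=m=1$ and $\cY=\{\pm W^*\}$, which is real phase retrieval, and prove convergence from any initial point in $O(d\log d)$ steps. By taking the sum and the difference of the outputs, their result also applies to permutations of two outputs. We use a matrix version of their reduction to a Markov chain on summary statistics. Their escape argument follows a single scalar correlation. Ours does not, but it requires larger $m$.

\subsubsection{Slice matching}

If the rows of $W^*$ are viewed as a point cloud and $\mathcal G$ is the permutation group, then \eqref{eq:update} performs optimal transport between random $m$-dimensional projections. For $m=1$ it is a form of slice matching \cite{PKD}, and $F$ is a multiple of the squared sliced Wasserstein distance. Tanguy, Flamary and Delon \cite{TFD} study convergence of stochastic gradient descent to critical points of this loss, and raise the question of its local optima. Stable spurious critical points exist for general measures \cite{Spurious}. Thurin, Boyer and Nadjahi \cite{TBN} obtain rates for a Gaussian source and an isotropic Gaussian target. Theorems \ref{thm:main} and \ref{thm:landscape} give a global rate and exclude spurious local minima for every point cloud, for slices whose dimension depends only on the number of points.

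\subsubsection{Projection methods and volume arguments}

For a single admissible predictor, \eqref{eq:update} is the block Kaczmarz or sketch-and-project method \cite{GR}. Volume arguments are used to show that gradient methods avoid strict saddles of smooth functions \cite{Lee,Jin}. Entropy is used to prove convergence of slice matching and its flow to a Gaussian target \cite{PKD,CS}. Our change of variables compares a Markov kernel with a reversed kernel, as in fluctuation theorems \cite{Crooks}. Differentiating an expected optimizer by integrating by parts in the noise is also a known device \cite{Berthet}.

\subsection{Notation}

We write $|\cdot|$ and $\ip{\cdot,\cdot}$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. For a random matrix, $\Var(Y)=\E|Y-\E Y|^2$. Lebesgue measure on symmetric matrices is $\prod_{i\le j}dQ_{ij}$. The letters $C$ and $c$ denote positive universal constants whose values may vary, and $x\lesssim y$ means $x\le Cy$. We set
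\[
\gamma=m/d,\qquad \nu=d-m,\qquad D=k(k+r),\qquad a=k+r+1 .
\]
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\section{Outline of proof}\label{sec:outline}

By rotation invariance, we may assume that the subspace in Assumption \ref{ass}(B) is spanned by the first $r$ coordinates. We identify $\cY$ with a subset of $\R^{k\times r}$ and write
\[
W=[U,V],\qquad U\in\R^{k\times r},\qquad Q=VV^\top .
\]
Until Section \ref{sec:lower}, we assume that $D\le c\sqrt m$ for a small $c$. In particular, $m$ and $d$ exceed any fixed constant. Sections \ref{sec:descent} and \ref{sec:poincare} need only $d\ge2m$. Sections \ref{sec:volume} to \ref{sec:proof} use $d\ge m^3$. A prime on a state variable denotes its value after one step.

\subsection{State space Markov chain}

Let $S$ be the upper left $r\times r$ block of $P$, and let $P_{21}$ be the block below it. Almost surely $0\prec S\prec I$. Define
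\[
T=S(I-S)^{-1},\qquad X=U+VP_{21}S^{-1}.
\]
Completing the square gives
\begin{equation}\label{eq:square}
|(W-Y)P|^2=|(X-Y)S^{1/2}|^2+\text{a term not depending on }Y .
\end{equation}
Thus $\hY$ is a nearest point to a noisy copy $X$ of $U$, in a random norm. Nearest points in a compact set are unique for Lebesgue-almost every $X$.

\begin{lemma}[State space update]\label{lem:chain}
Suppose that $Q\succ0$. There are random matrices $B\in\R^{k\times k}$ and $\xi\in\R^{k\times r}$ with the following properties. The matrices $S,B,\xi$ are independent. The matrix $B$ is distributed as a $k\times k$ principal block of a uniform projection of rank $\nu$ in $\R^{d-r}$, and $\xi$ as a $k\times r$ block of a Haar matrix in $O(\nu)$. With
\begin{gather*}
L=Q^{1/2}B^{1/2},\qquad \rho=L^{-1}(\hY-X)S^{1/2}(I-S)^{1/2},\\
M=I-\xi\xi^\top+(\xi+\rho)(\xi+\rho)^\top,
\end{gather*}
we have
\begin{equation}\label{eq:chain}
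X=U+L\xi T^{-1/2},\qquad U'=U+(\hY-X)S,\qquad Q'=LML^\top .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:chain}. It follows that $Q_t\succ0$ for all $t$, that each $\hY_t$ is almost surely unique, and that $(U_t,Q_t)$ is a Markov chain driven by the i.i.d.\ triples $(S_t,B_t,\xi_t)$. Its state space has dimension at most $D$.

\subsection{Ambiguity and expansion}

Fix $W\notin\cY$ and let $\Delta=\dist(W,\cY)$. Choose a subspace $\mathcal E$ of dimension $k+r$ containing the first $r$ coordinate vectors and the rows of $W$. Let $\Sigma$ be the compression of $P/\gamma$ to $\mathcal E$, and let
\[
\cA=\{\|\Sigma-I\|\le1/2\}.
\]
Write $\E_\cA$ for expectation given $\cA$. On $\cA$, the quantity $|(W-Y)P|^2$ lies between $\frac12\gamma|W-Y|^2$ and $\frac32\gamma|W-Y|^2$ for every $Y$. Hence $|\hY-W|\le\sqrt3\Delta$ on $\cA$. The \emph{ambiguity} at $W$ is
\[
u(W)=\Delta^{-1}\,\E|\hY^{(1)}-\hY^{(2)}|\in[0,4],
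\]
where $\hY^{(1)},\hY^{(2)}$ are independent copies of $\hY$ given $\cA$.

Next, let $\cZ\subset\cY$ be nonempty and compact, and fix a probability measure $\pi$ with support $\cZ$. For an integer $\lambda\ge1$, consider the Gibbs measure proportional to $\exp(-\lambda|(W-Y)P|^2/2)\,\pi(dY)$. Denote its mean by $Y_\lambda$ and its variance functional by $\Var_\lambda$. If the minimizer over $\cZ$ is unique, then $Y_\lambda$ converges to it. By \eqref{eq:square}, $Y_\lambda$ is a smooth function of $X$ for fixed $S$, and differentiation gives
\begin{equation}\label{eq:div}
\operatorname{div}_X(Y_\lambda S)=\lambda\Var_\lambda(YS).
\end{equation}
The \emph{expansion} at $W$ is
\[
J(W,\cZ)=\liminf_{\lambda\to\infty}\lambda\,\E\Var_\lambda(YS).
\]
It is the contribution of the alignment to the divergence of the mean update of $U$.

\subsection{Outline for rest of paper}

Section \ref{sec:descent} shows that one step contracts $F$ by a factor of about $\exp(-\gamma+C\gamma u)$. Section \ref{sec:poincare} shows that $J\gtrsim\gamma\sqrt m\,u$, and deduces Theorem \ref{thm:landscape}.

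It then remains to bound the sum of the expansions. Heuristically, the chain starts with density at most $1$ in suitable units, and it stays in a region of volume $(Kdt)^{O(D)}$. The contracting part of the update removes $O(\gamma D)$ of log-volume per step. The expansions should therefore sum to $O(D(\gamma t+\log(Kd)))$, which would make the average ambiguity $O(D/\sqrt m)$.

Section \ref{sec:volume} proves a pathwise form of this bound, with a log-likelihood ratio in place of $J$. Section \ref{sec:gain} relates that ratio to the ambiguity, uniformly in the condition number of $Q$. Sections \ref{sec:proof} and \ref{sec:lower} prove Theorems \ref{thm:main} and \ref{thm:lower}. The facts about random projections that we need are collected in Lemma \ref{lem:facts}.

\section{Descent when the alignment is predictable}\label{sec:descent}

Let $v(W)=\gamma^{-1}\E(\hY-W)P$. We may use the alignment chosen at $W$ as a candidate at any other point. Since $\E P=\gamma I$, this gives
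\begin{equation}\label{eq:major}
F(W+N)\le F(W)-2\ip{v(W),N}+|N|^2\qquad\text{for all }N\in\R^{k\times d}.
\end{equation}
Taking $N=v(W)$ shows that $|v(W)|^2\le F(W)$.

\begin{lemma}[One step of descent]\label{lem:descent}
We have $\Delta^2/4\le F(W)\le\Delta^2$ and
\begin{align}
|v(W)|&\ge\big(1-Cu(W)-CD^2/m\big)\Delta,\label{eq:vlower}\\
\E F(W')&\le F(W)\exp\big(-\gamma+C\gamma u(W)+C\gamma D^2/m\big).\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Outside $\cA$ we have $1\le4|\Sigma-I|^2$ and $\|\Sigma\|\le6|\Sigma-I|^2$. Lemma \ref{lem:facts}(i) therefore gives
\begin{equation}\label{eq:Ac}
\P(\cA^c)+\E\|\Sigma\|\mathbf 1_{\cA^c}\lesssim D^2/m .
\end{equation}
In particular $\P(\cA)\ge1/2$, so $F\ge\Delta^2/4$. Using a fixed nearest point of $\cY$ as a candidate gives $F\le\Delta^2$.

By the definition of $u$, there is $Y_0\in\cY$ with $|Y_0-W|\le\sqrt3\Delta$ and $\E_\cA|\hY-Y_0|\le u\Delta$. Projecting the rows of $v$ onto $\mathcal E$ and using $\E\Sigma=I$, we get
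\[
|v|\ge|\E(\hY-W)\Sigma|\ge|Y_0-W|-\E|(\hY-Y_0)\Sigma| .
\]
The first term is at least $\Delta$. The event $\cA$ contributes at most $\frac32u\Delta$ to the second. By minimality of $\hY$, we always have
\[
|(\hY-W)\Sigma|\le\|\Sigma\|^{1/2}|(\hY-W)\Sigma^{1/2}|\le\|\Sigma\|\Delta .
\]
So $\cA^c$ contributes at most $3\Delta\E\|\Sigma\|\mathbf 1_{\cA^c}$, and \eqref{eq:vlower} follows from \eqref{eq:Ac}.

Finally, $\E(W'-W)=\gamma v$ and $\E|W'-W|^2=\gamma F$. By \eqref{eq:major}, $\E F(W')\le(1+\gamma)F-2\gamma|v|^2$. Since \eqref{eq:vlower} gives $|v|^2\ge(1-2Cu-2CD^2/m)F$, this proves \eqref{eq:descent}.
\end{proof}

\section{Ambiguity forces expansion}\label{sec:poincare}

We use two published results. Caffarelli's contraction theorem \cite{Caffarelli} states the following. If a probability density is $e^{-\psi}$, where $\psi(x)-\kappa|x|^2/2$ is convex and may take the value $+\infty$, then it is the image of the standard Gaussian under a $\kappa^{-1/2}$-Lipschitz map. Pisier's inequality \cite{Pisier} implies that $\E|h(G)-\E h(G)|\le\frac\pi2\E|\nabla h(G)|$ for a Lipschitz map $h$ between Euclidean spaces, where $G$ is standard Gaussian and $\nabla h$ is the Jacobian matrix.

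By Lemma \ref{lem:facts}(i), the law of $\Sigma$ given $\cA$ satisfies Caffarelli's hypothesis with $\kappa=m/9$. Indeed, $\cA$ is convex, and on $\cA$ the Hessian of $-\log\det\Sigma$ is at least $4/9$. Hence every smooth vector-valued $h$ satisfies
\begin{equation}\label{eq:poincare}
\E_\cA|h(\Sigma)-\E_\cA h(\Sigma)|\lesssim m^{-1/2}\,\E_\cA|\nabla h(\Sigma)| .
\end{equation}

\begin{lemma}[Poincar\'e inequality for the alignment]\label{lem:poincare}
Let $\cZ\subset\cY$ be nonempty and compact, and suppose that the minimizer $Y^\cZ$ of $|(W-Y)P|$ over $\cZ$ is almost surely unique. Then
\[
\E_\cA|Y^\cZ-\E_\cA Y^\cZ|\lesssim\dist(W,\cZ)\,\frac{J(W,\cZ)}{\gamma\sqrt m}.
\]
\end{lemma}

\begin{proof}
Write $\Delta_\cZ=\dist(W,\cZ)>0$ and $N(Y)=(W-Y)^\top(W-Y)$. Then $|(W-Y)P|^2=\gamma\ip{N(Y),\Sigma}$, so $Y_\lambda$ is a smooth function of $\Sigma$. Its Jacobian is
\[
-\frac{\lambda\gamma}4\,\E_\lambda\big[(Y_1-Y_2)\otimes(N(Y_1)-N(Y_2))\big],
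\]
where $\E_\lambda$ averages over two independent Gibbs samples. We have
\[
|N(Y_1)-N(Y_2)|\le|Y_1-Y_2|\,(|W-Y_1|+|W-Y_2|).
\]

On $\cA$, points with $|W-Y|>2\Delta_\cZ$ have loss at least $2\gamma\Delta_\cZ^2$. Points with $|W-Y|^2\le1.1\Delta_\cZ^2$ have loss at most $1.65\gamma\Delta_\cZ^2$, and they carry positive $\pi$-measure. So the Gibbs mass of the former points is exponentially small in $\lambda$, uniformly on $\cA$. Also $S\succeq\gamma I/2$ on $\cA$. Therefore, uniformly on $\cA$ as $\lambda\to\infty$,
\[
|\nabla_\Sigma Y_\lambda|\le2\lambda\gamma\Delta_\cZ\Var_\lambda(Y)+o(1)\le\frac{8\Delta_\cZ}\gamma\,\lambda\Var_\lambda(YS)+o(1).
\]
Apply \eqref{eq:poincare} to $Y_\lambda$, use $\P(\cA)\ge1/2$, and take the lower limit.
\end{proof}

The factor in this lemma is the distance to $\cZ$ and not its diameter. This is why no separation assumption is needed.

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
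Suppose that $W$ is a local minimizer with $\Delta>0$. Let $W^\tau=[U+\tau G,V]$, where $G\in\R^{k\times r}$ is standard Gaussian, and put $\psi(\tau)=\E F(W^\tau)$. For $\tau>0$, the alignment $\hY$ at $W^\tau$ is almost surely unique by \eqref{eq:square}. Hence
\[
\psi'(\tau)=2\tau kr-2\gamma^{-1}\E\ip{\hY S,G}.
\]
Gaussian integration by parts and \eqref{eq:div} give $\E\ip{Y_\lambda S,G}=\tau\lambda\E\Var_\lambda(YS)$. By Fatou's lemma,
\[
\psi'(\tau)\le2\tau\big(kr-\gamma^{-1}\E J(W^\tau,\cY)\big).
\]
Local minimality and $F\ge0$ imply $\psi(\tau)\ge\psi(0)-o(\tau^2)$. Thus $\psi'(\tau)\ge-2\tau$ along a sequence $\tau\to0$, and along this sequence $\E J(W^\tau,\cY)\le\gamma(kr+1)$.

By Markov's inequality, there are deterministic points $W^{(j)}\to W$ at which the alignment is almost surely unique and $J\le2\gamma(kr+1)$. Lemma \ref{lem:poincare} gives $u(W^{(j)})\lesssim D/\sqrt m$. By \eqref{eq:vlower}, the bounded sequence $v_j=v(W^{(j)})$ satisfies $|v_j|\ge\Delta/2$ for large $j$. For any fixed $s\in(0,1]$ and large $j$, \eqref{eq:major} now gives
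\[
F(W^{(j)}+sv_j)\le F(W^{(j)})-s\Delta^2/4<F(W).
\]
For small $s$, this contradicts local minimality.
\end{proof}

\section{Bounding the total expansion by a volume argument}\label{sec:volume}

Let $f$ be the density of $\xi$, and let $\varphi(\xi)=(\nu/2\pi)^{kr/2}e^{-\nu|\xi|^2/2}$. To each step we attach the quantities
\begin{align}
H&=\frac\nu2\Big(|\xi|^2-|M^{-1/2}(\xi-\rho T)|^2\Big),\label{eq:H}\\
w&=(\det B)^{(k+1)/2}(\det M)^{-r/2}\,e^H\,\frac{\varphi(\xi)}{f(\xi)}.\notag
\end{align}
We will use the identity
\begin{equation}\label{eq:rhoT}
\rho T=L^{-1}\big[(\hY-X)S\big]T^{1/2}.
\end{equation}

\begin{lemma}[Change of variables]\label{lem:volume}
For every measurable $\psi\ge0$ on $\{(U,Q):Q\succ0\}$,
\[
\int\E\big[w\,\psi(U',Q')\mid U,Q\big]\,dU\,dQ\le\int\psi\,dU\,dQ .
\]
\end{lemma}

\begin{proof}
Split the step into two stages. The first replaces $Q$ by $\widetilde Q=LL^\top=Q^{1/2}BQ^{1/2}$. Up to a constant, the measure $(\det Q)^{-(k+1)/2}dQ$ is the image of the bi-invariant Haar measure of $GL_k$ under $N\mapsto NN^\top$. The law of $B$ is invariant under orthogonal conjugation. So if $Q=NN^\top$, then $\widetilde Q$ has the law of $(NB^{1/2})(NB^{1/2})^\top$. The first stage therefore preserves this measure. Equivalently, for every $\chi\ge0$,
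\begin{equation}\label{eq:stage1}
\int\E\big[(\det B)^{(k+1)/2}\chi(\widetilde Q)\big]\,dQ=\int\chi(Q)\,dQ .
\end{equation}

For the second stage, fix $S$. The density $f$ is invariant under left multiplication by orthogonal matrices, so the conditional density of $X$ is
\[
p_f(X\mid U,\widetilde Q)=(\det T)^{k/2}(\det\widetilde Q)^{-r/2}f\big(\widetilde Q^{-1/2}(X-U)T^{1/2}\big).
\]
Define $p_\varphi$ in the same way. By \eqref{eq:chain} and \eqref{eq:rhoT}, we have $(X-U')T^{1/2}=L(\xi-\rho T)$ and $Q'=LML^\top$. Hence
\[
\frac{p_\varphi(X\mid U',Q')}{p_f(X\mid U,\widetilde Q)}=(\det M)^{-r/2}e^H\frac{\varphi(\xi)}{f(\xi)},
\]
which is the remaining factor of $w$.

Now also fix $X$. Then $\hY$ is fixed, whatever the state is. Thus $U'-U$ is constant. The matrices $L\xi=(X-U)T^{1/2}$ and $L\rho$ do not depend on $\widetilde Q$, so $Q'-\widetilde Q$ is a function of $U$ alone. It follows that $(U,\widetilde Q)\mapsto(U',Q')$ is injective and preserves Lebesgue measure. The weighted integral for the second stage is therefore
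\[
\int_{\{p_f>0\}}p_\varphi(X\mid U',Q')\,\psi(U',Q')\,dU\,d\widetilde Q\,dX
\le\int p_\varphi(X\mid U',Q')\,\psi(U',Q')\,dU'\,dQ'\,dX .
\]
The right side equals $\int\psi$. Average over $S$ and combine with \eqref{eq:stage1}.
\end{proof}

From now on we rescale so that $\sigma=1$, and we put
\[
\ell_t=\gamma t+\log(Kd/\delta).
\]

\begin{lemma}[Pathwise bounds]\label{lem:budget}
With probability at least $1-4\delta$, for all $t\ge1$,
\[
\sum_{s<t}\log\det M_s\lesssim k\ell_t\qquad\text{and}\qquad\sum_{s<t}H_s\lesssim D\ell_t .
\]
\end{lemma}

\begin{proof}
We first check that $(U_0,Q_0)$ has density at most $1$. The matrix $U_0$ is independent of $V_0$ and has density at most $1$. Condition on all but $k+1$ columns of $V_0$. The remaining block $N$ has density at most $(2\pi)^{-k(k+1)/2}$. The map $N\mapsto NN^\top$ sends Lebesgue measure to $\pi^{k(k+1)/2}\Gamma_k(\frac{k+1}2)^{-1}dQ$ on the positive definite cone, where $\Gamma_k$ is the multivariate gamma function \cite[Chapter 2]{Muirhead}. So the density of $Q_0$ is at most $2^{-k(k+1)/2}\Gamma_k(\frac{k+1}2)^{-1}\le1$.

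Each of the following four statements holds with probability at least $1-\delta$.
\begin{enumerate}
\item We have $|W_0|^2\le K^2d^2/\delta$, by Markov's inequality. Since $|W'|^2=|W(I-P)|^2+|\hY P|^2\le|W|^2+K^2$, this implies $|W_t|^2\le R_t:=(t+1)K^2d^2/\delta$ for all $t$.
\item We have $\det Q_0\ge\delta$. Indeed, $\det Q_0$ is the product of the squared distances from each row of $V_0$ to the span of the earlier rows. Each factor is conditionally a noncentral $\chi^2$ variable with at least three degrees of freedom, so $\E(\det Q_0)^{-1}\le1$.
\item For all $t$, we have $-\sum_{s<t}\log\det B_s\le2k\gamma t+\log(1/\delta)$. This follows from Lemma \ref{lem:facts}(iii) and Ville's inequality.
\item For all $t\ge1$ such that $|W_t|^2\le R_t$, we have $\prod_{s<t}w_s\le(2R_t)^D(t+1)^2/\delta$. Indeed, the set $\{|U|^2+\Tr Q\le R_t\}$ has volume at most $(2R_t)^D$. Iterating Lemma \ref{lem:volume} gives
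\[
\E\Big[\mathbf 1\{|W_t|^2\le R_t\}\prod_{s<t}w_s\Big]\le(2R_t)^D,
\]
and we apply Markov's inequality and a union bound.
\end{enumerate}

Suppose that all four hold. Since $\log(t+1)\le\gamma t+\log d$, we have $\log R_t\lesssim\ell_t$. The first claim follows from
\[
\sum_{s<t}\log\det M_s=\log\det Q_t-\log\det Q_0-\sum_{s<t}\log\det B_s .
\]
By Lemma \ref{lem:facts}(ii),
\[
H\le\log w-\tfrac{k+1}2\log\det B+\tfrac r2\log\det M+D\gamma .
\]
Summing this inequality gives the second claim.
\end{proof}

\section{The expected gain in one step}\label{sec:gain}

The leading term of $H$ is $\nu\ip{\xi,\rho T}$, whose mean is essentially $J$. This approximation fails when $\rho$ is large, which can happen because $Q$ may be badly conditioned. But a large $\rho$ makes $\log\det M$ large, and Lemma \ref{lem:budget} bounds that quantity too. We separate the two cases by truncating the set $\cY$. The truncated alignment is still a nearest-point map, so Lemma \ref{lem:poincare} applies to it.

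Let $b=d^{1/60}$. Call a step \emph{regular} if
\[
\nu|\xi|^2\le b^2kr,\qquad b^{-1}\gamma I\preceq S\preceq b\gamma I,\qquad B\succeq I/2 .
\]
We have $kr\le D\le d^{1/6}$ and $\gamma\le d^{-2/3}$. On a regular step it follows that
\begin{equation}\label{eq:small}
\nu|\xi|\,\|T\|\le2b^{-3},\qquad \nu\|T\|^2\le1,\qquad |\xi|\le d^{-1/3}.
\end{equation}

Define
\[
\cY^\circ=\{Y\in\cY:\gamma|Q^{-1/2}(Y-U)|^2\le1\}.
\]
If this set is nonempty, let $Y^\circ$ be the minimizer of $|(W-Y)P|$ over it, and define $\rho^\circ$ as $\rho$ with $Y^\circ$ in place of $\hY$. On regular steps, put
\[
Z=\nu\ip{\xi,\rho^\circ T},\qquad y=\min(|\rho|^2,1),\qquad \zeta=\nu|\xi|^4+96r|\xi|^2 .
\]
On irregular steps, set all three to zero. If $\cY^\circ$ is empty, set $Z=0$. Finally, let
\[
\Xi=\big(\det(I-\xi\xi^\top)\det(I-S)\det B\big)^{-1},\qquad \omega=d^2\,\Xi^3\,\mathbf 1\{\text{irregular}\}.
\]
The operator norms of $(I-\xi\xi^\top)^{-1}$, $I+T$ and $B^{-1}$ are all at most $\Xi$. By \eqref{eq:small}, Lemma \ref{lem:facts} and the Cauchy--Schwarz inequality,
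\begin{equation}\label{eq:errors}
0\le\zeta\le\tfrac12,\qquad \E\zeta\le CD^2/d\le\gamma,\qquad \E\omega\le d^{-40}.
\end{equation}

\begin{lemma}[Pointwise lower bound]\label{lem:pointwise}
On a regular step with $\hY\notin\cY^\circ$, we have $y\ge1/(4b)$. On every step, $|Z|\le1/2$ and
\[
H+32r\log\det M\ge Z+Z^2+3y-\zeta-C\omega .
\]
\end{lemma}

\begin{proof}
The definition of $M$ gives
\begin{equation}\label{eq:M}
M\succeq I-\xi\xi^\top,\qquad\|M^{-1/2}(\xi+\rho)\|\le1 .
\end{equation}
Writing $\xi-\rho T=\xi(I+T)-(\xi+\rho)T$, we deduce that $H\ge-2\nu r\,\Xi^3$. Also $\log\det M\ge-\Xi$. This proves the lemma for irregular steps.

Now let the step be regular. By \eqref{eq:chain},
\begin{equation}\label{eq:rho}
\rho=B^{-1/2}Q^{-1/2}(\hY-U)S^{1/2}(I-S)^{1/2}-\xi(I-S),
\end{equation}
and the same formula holds for $\rho^\circ$ and $Y^\circ$. Hence $|\rho^\circ|\le2\sqrt b$, and \eqref{eq:small} gives $|Z|\le4b^{-5/2}$. If $\hY\notin\cY^\circ$, then \eqref{eq:rho} and $B\preceq I$ give $|\rho|\ge(2b)^{-1/2}-|\xi|$, so that $y\ge1/(4b)$.

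Expand \eqref{eq:H} as
\[
H=-\frac\nu2\ip{\xi,(M^{-1}-I)\xi}+\nu\ip{\xi,M^{-1}\rho T}-\frac\nu2|M^{-1/2}\rho T|^2 .
\]
By \eqref{eq:M}, the first term is at least $-\nu|\xi|^4$. Moreover $\|M^{-1/2}\|\le2$ and $\|M^{-1/2}\rho\|\le2$, so $|M^{-1/2}\rho|^2\le4ry$. Thus the third term is at least $-2ry$. For the middle term there are two cases.

\emph{Case 1: $\hY\in\cY^\circ$ and $|\rho|\le1$.} Then $\rho=\rho^\circ$ and $\|M^{-1}-I\|\le4\|M-I\|\le12|\rho|$. The middle term differs from $Z$ by at most $24b^{-3}|\rho|^2\le y$. Also $Z^2\le4b^{-6}|\rho|^2\le y$.

\emph{Case 2: otherwise.} Then $y\ge1/(4b)$, so $Z^2\le|Z|\le y$. The middle term has absolute value at most $8b^{-3}\sqrt r\le ry$.

In both cases, $Z^2\le y$ and
\begin{equation}\label{eq:Hlower}
H\ge Z-4ry-\nu|\xi|^4 .
\end{equation}
Finally, $\det M\ge\det(I-\xi\xi^\top)(1+|\xi+\rho|^2)$ and $|\xi+\rho|^2\ge|\rho|^2/2-|\xi|^2$. Using $\log(1+x)\ge\min(x,1)/2$ for $x\ge0$, we get $\log\det M\ge y/4-3|\xi|^2$. Add $32r$ times this inequality to \eqref{eq:Hlower}.
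\end{proof}

\begin{lemma}[Gain controls ambiguity]\label{lem:gain}
For every $W$ with $Q\succ0$,
\[
\E[Z+y]\ge c\gamma\sqrt m\,u(W)-CD\gamma .
\]
\end{lemma}

\begin{proof}
Put $J^\circ=J(W,\cY^\circ)$, with $J^\circ=0$ if $\cY^\circ$ is empty. We first show that
\begin{equation}\label{eq:stein}
\E Z\ge J^\circ-CD\gamma .
\end{equation}
We may assume that $\cY^\circ$ is nonempty. Let $Y_\lambda$ be the Gibbs mean over $\cY^\circ$, and define $\rho_\lambda$ as $\rho$ with $Y_\lambda$ in place of $\hY$. Fix $S$ and $B$. By \eqref{eq:rhoT}, the vector field $\xi\mapsto\rho_\lambda T$ is the field $X\mapsto(Y_\lambda-X)S$ written in the affine coordinates $\xi=L^{-1}(X-U)T^{1/2}$. By \eqref{eq:div}, its divergence is $\lambda\Var_\lambda(YS)-k\Tr S$.

The density $f$ is proportional to $\det(I-\xi\xi^\top)^{(\nu-a)/2}$, and it vanishes on the boundary of its support. Integrate by parts, average over $S$ and $B$, and let $\lambda\to\infty$. This gives
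\[
J^\circ-kr\gamma=\E\ip{(\nu-a)(I-\xi\xi^\top)^{-1}\xi,\ \rho^\circ T}.
\]
The limit is justified by dominated convergence, because \eqref{eq:rho} bounds the integrands by $Cd^2\Xi^3$. By the same bound, irregular steps contribute at most $C\E\omega$. On regular steps,
\[
\|(\nu-a)(I-\xi\xi^\top)^{-1}-\nu I\|\le a+2\nu|\xi|^2\le4b^2D,
\]
so the integrand differs from $Z$ by at most $4b^2D\cdot4b^{-5/2}/\nu\le\gamma$. This proves \eqref{eq:stein}.

Next let $p=\P(\hY\notin\cY^\circ)$. We claim that
\begin{equation}\label{eq:ubound}
u(W)\lesssim\frac{J^\circ}{\gamma\sqrt m}+p .
\end{equation}
This is clear if $p\ge1/4$. Otherwise $\cA\cap\{\hY\in\cY^\circ\}$ has positive probability, so $\dist(W,\cY^\circ)\le\sqrt3\Delta$. On $\cA$, both $\hY$ and $Y^\circ$ are then within $3\Delta$ of $W$, and they agree unless $\hY\notin\cY^\circ$. Lemma \ref{lem:poincare} with $\cZ=\cY^\circ$ gives \eqref{eq:ubound}.

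By Lemma \ref{lem:pointwise} and Lemma \ref{lem:facts}(iv), $p\le4b\,\E y+d^{-100}$. Since $b\gamma\sqrt m\le1$, \eqref{eq:ubound} implies $\gamma\sqrt m\,u(W)\lesssim J^\circ+\E y+\gamma$. Combine this with \eqref{eq:stein}.
\end{proof}

\section{Linear convergence and proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\E_s$ for expectation given the history before step $s$. Let $x_s\in[-\frac12,\frac12]$ be any quantity determined by the end of step $s$. Since $e^{-x-x^2}\le1-x$ on this interval, the process $\exp\sum_{s<t}(\E_sx_s-x_s-x_s^2)$ is a supermartingale. Thus, with probability at least $1-\delta$,
\[
\sum_{s<t}\E_sx_s\le\sum_{s<t}(x_s+x_s^2)+\log(1/\delta)\qquad\text{for all }t .
\]
Apply this to $Z_s$, to $y_s/2$ and to $-\zeta_s$, and use \eqref{eq:errors}. With probability at least $1-3\delta$, for all $t$,
\begin{equation}\label{eq:mart}
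\sum_{s<t}\E_s[Z_s+y_s]\le\sum_{s<t}(Z_s+Z_s^2+3y_s-\zeta_s)+2\gamma t+7\log(1/\delta).
\end{equation}

The variables $\omega_s$ are i.i.d.\ and nonnegative. Their averages form a reverse martingale, so Doob's inequality shows that
\begin{equation}\label{eq:omega}
\sum_{s<t}\omega_s\le\gamma t
\end{equation}
for all $t$, except with probability at most $\E\omega/\gamma\le1/d$.

Combining \eqref{eq:mart} and \eqref{eq:omega} with Lemmas \ref{lem:pointwise} and \ref{lem:budget}, we get $\sum_{s<t}\E_s[Z_s+y_s]\lesssim D\ell_t$. Lemma \ref{lem:gain} then bounds the total ambiguity:
\begin{equation}\label{eq:total}
\gamma\sum_{s<t}u(W_s)\lesssim\frac D{\sqrt m}\,\ell_t\qquad\text{for all }t .
\end{equation}

By \eqref{eq:descent}, the process
\[
F(W_t)\exp\Big(\gamma t-C\gamma\sum_{s<t}\big(u(W_s)+D^2/m\big)\Big)
\]
is a nonnegative supermartingale. With probability at least $1-\delta$, it never exceeds $F(W_0)/\delta$. Together with \eqref{eq:total}, this shows that with probability at least $1-8\delta-1/d$,
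\[
F(W_t)\le\delta^{-1}F(W_0)\exp\Big(-\gamma t+\frac{CD}{\sqrt m}\,\ell_t\Big)\qquad\text{for all }t .
\]
Use $\Delta^2/4\le F\le\Delta^2$ and replace $\delta$ by $\delta/8$ to obtain \eqref{eq:main}.

By the strong law of large numbers, \eqref{eq:omega} holds almost surely for all large $t$. The same argument therefore gives the asymptotic rate with probability at least $1-8\delta$, and hence with probability one. Since $|W_{t+1}-W_t|\le\dist(W_t,\cY)$, the iterates converge to a point of $\cY$. The law of $W_0$ has a positive density, so Fubini's theorem gives the statement for almost every initial point.
\end{proof}

\section{Short examples and proof of Theorem \ref{thm:lower}}\label{sec:lower}

We show that the state in which the model is uncorrelated with every admissible predictor is a stable equilibrium of the mean dynamics.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Reduction.} In case (b), the average of the rows is the same for every $Y\in\cY$, so it does not affect the alignment. Multiply $W_t$ on the left by a matrix whose rows form an orthonormal basis of $\mathbf 1^\perp\subset\R^n$. This does not increase distances. It gives an instance of \eqref{eq:update} with $k=r=n-1$, in which $\cY\subset O(r)$ is the standard representation of the symmetric group $S_n$. We work with this instance. In case (a) we have $k=1$ and $r=n-1$.

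In both cases $YY^\top=I_k$ for all $Y\in\cY$, and $\log\#\cY\lesssim k\log n$. The set $\cY$ is invariant under right multiplication by the standard representation, and in case (b) also under left multiplication. The resulting representation on $\R^{k\times r}$ is absolutely irreducible, and the right action has no nonzero fixed vector.

\emph{Drift.} Let $z=(U,\Omega)$, where $\Omega=WW^\top=UU^\top+Q$. Since $\Omega'-\Omega=\hY P\hY^\top-WPW^\top$, we have
\[
\E(z'-z)=\gamma(\Phi_d(z)-z),\qquad\Phi_d(z)=\gamma^{-1}\E\big(\hY S,\ \hY S\hY^\top\big).
\]
The pair $(S/\gamma,\sqrt m\,Q^{-1/2}(X-U))$ has a law that does not depend on $z$. By the density formulas in Appendix \ref{app:facts} and Scheff\'e's lemma, it converges in total variation to $(N,GN^{-1/2})$ as $d\to\infty$. Here $mN$ is an $r\times r$ standard Wishart matrix with $m$ degrees of freedom, and $G\in\R^{k\times r}$ is an independent standard Gaussian matrix. Since $S/\gamma$ is bounded in $L^2$, the function $\Phi_d$ converges uniformly on $\{Q\succ0\}$ to
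\[
\Phi(z)=(\Phi_1(z),\Phi_2(z))=\E\big(\hY N,\ \hY N\hY^\top\big).
\]
In this formula $X=U+m^{-1/2}Q^{1/2}GN^{-1/2}$, and $\hY$ minimizes $|(X-Y)N^{1/2}|$. Given $N$, the matrix $X$ has a Gaussian density, so $\Phi$ is smooth on $\{Q\succ0\}$.

\emph{A stable fixed point.} By right invariance, $\Phi_1(0,\Omega)=0$ and $\partial_U\Phi_2(0,\Omega)=0$ for every $\Omega$. In case (b), left invariance shows that at $z=(0,I)$ the matrix $\hY$ is uniform on $\cY$ and independent of $N$. Hence $\Phi_2(0,I)=I$. In case (a), Bernstein's inequality gives
\begin{equation}\label{eq:maxdev}
\E\max_{Y\in\cY}\big(Y(N-I)Y^\top\big)^2\lesssim\frac{\log n}m .
\end{equation}
So $q\mapsto\Phi_2(0,q)$ maps $[1/2,3/2]$ into itself and has a fixed point. In both cases we obtain a fixed point $z_*=(0,qI)$ at which the derivative of $\Phi$ is block diagonal.

By irreducibility, $\partial_U\Phi_1(z_*)=\kappa I$ for a scalar $\kappa$. Differentiating the Gaussian density and taking the trace gives
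\[
kr\kappa=\sqrt{m/q}\ \E\ip{GN^{1/2},\hY N}.
\]
We bound the right side by a maximum over $\cY$ and use $\E\|N\|^{3/2}\lesssim1$. This gives $kr|\kappa|\lesssim\sqrt{mk\log\#\cY}$, and hence
\[
|\kappa|\le C\sqrt{m\log n}/r\le1/2 .
\]

For symmetric matrices $E_1,E_2$ of unit Frobenius norm, the derivative of $\ip{E_1,\Phi_2}$ at $z_*$ in the direction $(0,E_2)$ is
\[
\frac1{2q}\,\E\Big[\ip{E_1,\hY(N-I)\hY^\top}\,\ip{E_2,GG^\top-rI}\Big].
\]
The second factor has $L^2$ norm $\sqrt{2r}$. The first has $L^2$ norm at most $C\sqrt{\log n/m}$, by \eqref{eq:maxdev} in case (a) and by independence in case (b). So this block has norm at most $C\sqrt{r\log n/m}\le1/2$.

There is therefore $\alpha>0$, depending only on $m$ and $n$, such that
\[
|z-z_*|\le\alpha\quad\Longrightarrow\quad|\Phi(z)-z_*|\le\tfrac23|z-z_*|\quad\text{and}\quad\Tr Q\ge\tfrac14 .
\]

\emph{Exit time.} The constants $c_1,C_1,\theta$ below may depend on $m$ and $n$. Put $h=|z-z_*|^2$. When $h\le\alpha^2$, both $|z'-z|$ and $|h'-h|$ are at most $C_1\Tr\Sigma/d$. The moments of each diagonal entry of $\Sigma$ are at most those of $\chi_m^2/m$, so $\Tr\Sigma$ has an exponential moment that is bounded uniformly in $d$. When $\alpha^2/4\le h\le\alpha^2$ and $d$ is large, the drift formula gives $\E(h'-h)\le-c_1/d$.

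A second-order expansion now gives $\theta>0$ such that $\E e^{\theta d(h'-h)}$ is at most $1$ for $\alpha^2/4\le h\le\alpha^2$, and at most $2$ for $h\le\alpha^2/4$. Let $\tau$ be the first time at which $h>\alpha^2$. If $h_0\le\alpha^2/4$, then $\E e^{\theta dh_{t\wedge\tau}}\le(t+1)e^{\theta d\alpha^2/4}$, and so
\[
\P(\tau\le t)\le(t+1)e^{-3\theta d\alpha^2/4}.
\]
The Gaussian initialization satisfies $h_0\le\alpha^2/4$ except with probability exponentially small in $d$. Before time $\tau$, we have $\dist^2(W_t,\cY)\ge\Tr Q_t\ge1/4$. The theorem follows for small $c'$.
\end{proof}

\section{Conclusion and discussion}

We have shown that aligning each label with the current prediction is enough to learn a linear model, provided that each example is long enough in terms of the number of outputs. Estimate \eqref{eq:total} also quantifies label switching. It bounds the accumulated disagreement between the alignments chosen by independent examples, relative to the current error.

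\subsection{The required length of an example}

For permutations, we have not determined the smallest length above which \eqref{eq:update} always converges in polynomial time. Our bounds place it between $k^2/\log k$ and $k^4$. The upper bound charges for contraction in all $D$ directions of the state space, even when only a few outputs are uncertain, so it may not be tight. Our theorems say nothing about $m=1$.

\subsection{Other updates and models}

Theorem \ref{thm:main} concerns noiseless labels, Gaussian inputs and the exact projection step. The projection step is what makes the state update a shear once $S$ and $X$ are fixed. Smaller steps and unnormalized gradients would need a different form of Lemma \ref{lem:volume}, and smaller steps might avoid the slowdown in Theorem \ref{thm:lower}. The landscape argument uses mainly the concentration of $\Sigma$ and the inequality \eqref{eq:poincare}, so it is the part most likely to extend to other input distributions.

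\appendix

\section{State space calculations}\label{app:chain}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $E\in\R^{d\times r}$ consist of the first $r$ coordinate vectors. The matrix $\Theta_0=PES^{-1/2}$ has orthonormal columns, and it can be written as
\[
\Theta_0=\begin{pmatrix}S^{1/2}\\ \Theta(I-S)^{1/2}\end{pmatrix},\qquad\Theta^\top\Theta=I_r .
\]
In particular, $P_{21}S^{-1}=\Theta T^{-1/2}$.

The matrix $P_2=P-\Theta_0\Theta_0^\top$ is a projection of rank $m-r$ that annihilates $E$ and $\Theta_0$. We regard it as a projection of $\R^{d-r}$. Its kernel has dimension $\nu$ and contains the columns of $\Theta$. By invariance under $O(d-r)$, the projection $P_2$ is uniform and independent of $S$. Given $S$ and $P_2$, the frame $\Theta$ is uniform in $\ker P_2$.

The matrix $O=Q^{-1/2}V$ has orthonormal rows. Set
\[
B=O(I-P_2)O^\top,\qquad\xi=L^{-1}V\Theta .
\]
Then $LL^\top=V(I-P_2)V^\top$, so $L^{-1}V(I-P_2)$ has orthonormal rows in $\ker P_2$. This gives the stated distributions and independence, as well as $X=U+L\xi T^{-1/2}$.

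Finally, $(\hY-W)\Theta_0=(\hY-X)S^{1/2}$. Substituting into \eqref{eq:update} gives
\[
U'=U+(\hY-X)S,\qquad V'=V(I-P_2)+L\rho\,\Theta^\top .
\]
Hence $Q'=L(I+\xi\rho^\top+\rho\xi^\top+\rho\rho^\top)L^\top=LML^\top$.
\end{proof}

\section{Facts about random projections}\label{app:facts}

We use three classical formulas; see \cite[Section 3.3]{Muirhead} and \cite[Chapter 7]{Eaton}. Let $N$ be a $j\times j$ principal block of a uniform projection of rank $l\ge j$ in $\R^n$.
\begin{itemize}
\item The determinant of $N$ is distributed as a product of independent $\mathrm{Beta}(\frac{l-i+1}2,\frac{n-l}2)$ variables, for $i=1,\ldots,j$.
\item If $n-l\ge j$, then $N$ has density proportional to $(\det N)^{(l-j-1)/2}\det(I-N)^{(n-l-j-1)/2}$ on $0\prec N\prec I$.
\item If $\nu\ge k+r$, a $k\times r$ block of a Haar matrix in $O(\nu)$ has density
\[
f(\xi)=\pi^{-kr/2}\prod_{i=1}^r\frac{\Gamma(\frac{\nu-i+1}2)}{\Gamma(\frac{\nu-k-i+1}2)}\,\det(I-\xi^\top\xi)^{(\nu-a)/2}\qquad\text{on }\|\xi\|<1 .
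\]
\end{itemize}

\begin{lemma}\label{lem:facts}
Suppose that $D\le c\sqrt m$. Part (i) holds for $d\ge2m$, and the other parts hold for $d\ge m^3$.
\begin{enumerate}
\item[(i)] We have $\E\Sigma=I$ and $\E|\Sigma-I|^2\le2D^2/m$. The density of $\Sigma$ is proportional to $(\det\Sigma)^{(m-a)/2}\det(I-\gamma\Sigma)^{(\nu-a)/2}$.
\item[(ii)] We have $f\le e^{D\gamma}\varphi$.
\item[(iii)] We have $\E(\det B)^{-1}\le e^{2k\gamma}$ and $\E\Xi^6\le C$.
\item[(iv)] A step is irregular with probability at most $d^{-100}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every entry of $P$ has variance at most $2\gamma^2/m$, and $k+r\le D$. The density is given by the second formula above.

(ii) Since $\Gamma(x)/\Gamma(x-k/2)\le x^{k/2}$, the normalizing constant of $f$ is at most $(\nu/2\pi)^{kr/2}$. The function $x\mapsto\frac{\nu-a}2\log(1-x)+\frac{\nu x}2$ is maximized at $x=a/\nu$, where it is at most $a^2/(2\nu)$. Summing over the eigenvalues of $\xi^\top\xi$ gives $\log(f/\varphi)\le ra^2/(2\nu)\le D\gamma$.

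(iii) If $x\sim\mathrm{Beta}(\alpha,\beta)$ and $p<\alpha$ is a positive integer, then $\E x^{-p}=\prod_{i=1}^p(1+\frac\beta{\alpha-i})$. Each determinant in $\Xi$ is a product of at most $k+r$ independent such variables, with $\alpha\ge d/3$ and $\beta\le m/2$. Both claims follow, since $(k+r)\gamma\le1$.

(iv) By (ii) and the $\chi^2$ tail bound, $\P(\nu|\xi|^2>b^2kr)\le Ce^{-cb^2}$. Each diagonal entry of $I-B$ has law $\mathrm{Beta}(\frac{m-r}2,\frac\nu2)$, so $\P(\Tr(I-B)>1/2)\le Cke^{-cd/k}$. Both bounds are smaller than $d^{-101}$.

The eigenvalues of $S$ are distributed as those of $(GG^\top)^{-1}G_1G_1^\top$, where $G\in\R^{r\times d}$ is standard Gaussian and $G_1$ consists of its first $m$ columns. Except with probability $Ce^{-cb}$, the spectrum of $GG^\top$ lies in $[d/2,2d]$ and $\|G_1\|^2\le bm/2$. Finally, \cite[Proposition 10.4]{HMT} gives
\[
\P\Big(\sigma_{\min}(G_1)\le\frac{m-r+1}{ex\sqrt m}\Big)\le x^{-(m-r+1)}\qquad\text{for }x\ge1 .
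\]
Hence $\P(\sigma_{\min}(G_1)^2\le2m/b)\le(C/b)^{m/4}\le d^{-101}$, because $m$ and $d$ are large. A union bound completes the proof.
\end{proof}

\end{document}
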